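# Low-Rank Mechanism: A Short Proof of Approximate Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

The Low-Rank Mechanism (LRM) answers a batch of linear queries under $\epsilon$-differential privacy by decomposing the workload matrix and adding Laplace noise between the two factors. Yuan et al. state that its error is within a factor $\mathcal O(C^2r)$ of that of any private mechanism, where $r$ is the rank of the workload and $C$ is its condition number. However, their proof uses a volume formula that fails in general. The theorem can be recovered from later work on factorization mechanisms, which first converts an arbitrary mechanism into one with data-independent noise. We give a direct proof that needs neither volumes nor this conversion. It uses the definition of privacy, a telescoping sum and a matrix square root. For $\epsilon\le 1$ it gives the factor $6r$, for every rank and every condition number.

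## 1. Introduction

Differential privacy [3] protects individuals by requiring that a published result have nearly the same distribution whether or not any one person is in the data. For a batch of linear counting queries, the data is a vector $D$ of $n$ counts, and the exact answers are $WD$ for a *workload matrix* $W$. The Low-Rank Mechanism of Yuan, Zhang, Winslett, Xiao, Yang and Hao [13] finds the best decomposition $W=BL$, adds Laplace noise to $LD$, and multiplies the result by $B$.

The main guarantee for LRM is Theorem 2 of [13]. Let $W$ have rank $r>5$ and nonzero singular values $\lambda_1\ge\dots\ge\lambda_r$, and let $C=\lambda_1/\lambda_r$. The theorem says that the expected squared error of LRM is at most $\mathcal O(C^2r)$ times that of any non-interactive $\epsilon$-differentially private mechanism.

The argument in [13] bounds both errors in terms of singular values. A simple example shows the difficulty with this plan. Suppose that $r$ regions contain $t$ hospitals each, and that we ask for the number of patients in every region. Then
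$$W=[\,I_r\ \ I_r\ \cdots\ I_r\,]\qquad(t\text{ blocks}).$$
All singular values equal $\sqrt t$. Yet a patient affects only one answer, so Laplace noise achieves error $2r/\epsilon^2$ however large $t$ is.

We instead build a decomposition out of the competing mechanism, following an idea of Edmonds, Nikolov and Ullman [4]. The obstacle is that the competitor may be biased, in a way that depends on the data.

To see how we handle bias, consider a single count $x$, and a mechanism with bias $b(x)$ and squared error at most $\mathcal E$. Adding one person moves the mean output by $1+b(x+1)-b(x)$, and privacy limits this movement:
$$1+b(x+1)-b(x)\le(e^\epsilon-1)\sqrt{\mathcal E}.$$
Average over $x=0,\dots,N-1$. The bias terms telescope, and since $b$ is bounded, they vanish as $N\to\infty$. Hence $\mathcal E\ge(e^\epsilon-1)^{-2}$.

For a general workload, averaging over a box of databases removes the bias in all $n$ directions at once. This proves the theorem with the factor $2r(e^\epsilon-1)^2/\epsilon^2$, which is below $6r$ when $\epsilon\le1$.

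Section 2 compares the proof with earlier ones, and Section 3 fixes notation. Section 4 gives the construction and the theorem, and shows that the constant must depend on $\epsilon$ when $\epsilon$ is large. Section 5 concludes. The proofs are in Appendix A.

## 2. Related Work

We discuss the original proof in Section 2.1, and the shortest earlier route to the theorem that we know in Section 2.2. Our proofs use none of the results quoted here.

### 2.1 Volume Bounds

LRM is an instance of the matrix mechanism of Li et al. [10]. To analyze it, Yuan et al. [13] use a theorem of Hardt and Talwar [7], which bounds the error of every mechanism from below in terms of the volume of the image of the $\mathcal L_1$ unit ball under $W$. From it, Lemma 4 of [13] derives the lower bound
$$\Omega\Big(\Big(\frac{2^r}{r!}\prod_{i=1}^r\lambda_i\Big)^{2/r}r^3/\epsilon^2\Big).$$

This lemma is false as stated. In the hospital example the expression inside $\Omega$ is at least $4tr/\epsilon^2$, while error $2r/\epsilon^2$ is attainable for every $t$. The derivation assumes that an $r\times n$ matrix with orthonormal rows maps the $\mathcal L_1$ unit ball to a body of volume $2^r/r!$. For the matrix $W/\sqrt t$, the volume is smaller by a factor $t^{r/2}$. The theorem of [7] is not affected.

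### 2.2 Factorization Mechanisms

Edmonds et al. [4] prove that, for small $\epsilon$ and large databases, every private mechanism has squared error $\Omega(\gamma^2/\epsilon^2)$. Here $\gamma$ is the minimum of $\|B\|_F\max_j\|Le_j\|_2$ over all decompositions $W=BL$. Liu et al. [11, Theorem 4] give a version for databases in $\mathbb R^n$ and extend it to other error measures. These results imply that LRM is $\mathcal O(r)$-approximately optimal for small $\epsilon$, so we do not claim the removal of $C$ as new. The resulting proof has four steps.

1. A theorem of Bhaskara et al. [2, Theorem 4.3] replaces the competitor by a $2\epsilon$-private mechanism with data-independent noise and no larger error.
2. The variance of this noise is bounded from below in every direction, by a lemma of Kasiviswanathan et al. [8] or by the Hammersley–Chapman–Robbins inequality.
3. The columns of $W$ therefore lie in a multiple of the covariance ellipsoid, which yields a decomposition.
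4. The inner dimension is reduced to $r$, and $\mathcal L_2$ norms are converted to $\mathcal L_1$ norms at a cost of $\sqrt r$.

Nikolov and Tang [12] avoid step 1, but only for unbiased mechanisms. For general mechanisms, reductions of this kind remain in use, for example by Bairaktari et al. [1].

Our Lemma 1 replaces steps 1 and 2 by a comparison of two means and a finite sum. It constructs no new mechanism, so there is no privacy guarantee to re-establish and no loss in the budget. Our Lemma 2 performs steps 3 and 4 by substituting one vector into Lemma 1.

Taking $B$ to be the square root of a second-moment matrix is the idea of [4]. Running the competitor on a random database is in the spirit of [2]. The telescoping sum is a discrete analogue of the integration by parts that handles bias in the van Trees inequality [6].

## 3. Preliminaries

A database is a vector $D\in\mathbb R^n$. The database domain may be any set that contains all nonnegative integer vectors. We write $e_j$ for the $j$-th standard basis vector and $\|B\|_F^2=\operatorname{tr}(B^TB)$.

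### 3.1 Differential Privacy

Two databases are *neighbors* if they differ by one in a single count [14]. Our results also hold if all pairs at $\mathcal L_1$ distance at most one are neighbors, as in [7], and for any convention in between.

A mechanism $M$ is $\epsilon$-differentially private if $\Pr(M(D')\in S)\le e^\epsilon\Pr(M(D)\in S)$ for all neighbors $D,D'$ and all measurable sets $S$. Integrating over the level sets of a measurable function $g\ge0$ gives the standard consequence
$$e^{-\epsilon}\,\mathbb E\,g(M(D))\ \le\ \mathbb E\,g(M(D'))\ \le\ e^{\epsilon}\,\mathbb E\,g(M(D)).\tag{1}$$

### 3.2 Batch Linear Queries

The workload $W$ is an $m\times n$ matrix of rank $r\ge1$, with columns $w_1,\dots,w_n$. As in [7], a mechanism is judged on its worst database:
$$\operatorname{err}(M)=\sup_D\ \mathbb E\,\|M(D)-WD\|_2^2 .$$

### 3.3 Low-Rank Mechanism

The *sensitivity* of a matrix $L$ is $\Delta(L)=\max_j\|Le_j\|_1$. Fix any inner dimension $k\ge r$. Let $B^*\in\mathbb R^{m\times k}$ and $L^*\in\mathbb R^{k\times n}$ solve the program
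$$\text{minimize }\|B\|_F^2\quad\text{subject to}\quad W=BL,\quad\Delta(L)\le1.\tag{2}$$
LRM outputs $M_P(D)=B^*(L^*D+\eta)$, where $\eta$ has independent Laplace coordinates of scale $\Delta(L^*)/\epsilon$. These have mean zero and variance at most $2/\epsilon^2$, so $\operatorname{err}(M_P)\le2\|B^*\|_F^2/\epsilon^2$.

Now let $W=BL$ be any decomposition of inner dimension at most $k$. The pair $(\Delta(L)B,\ L/\Delta(L))$, padded with zeros, is feasible for (2). Therefore
$$\operatorname{err}(M_P)\le 2\,\|B\|_F^2\,\Delta(L)^2/\epsilon^2.\tag{3}$$
This rescaling is also the content of Theorem 1 of [13].

## 4. Workload Decomposition

Let $M$ be any $\epsilon$-differentially private mechanism with finite error $\mathcal E=\operatorname{err}(M)$. In view of (3), our task is to turn $M$ into one good decomposition of $W$. Fix an integer $N\ge1$.

**Definition 1 (Random Error).** Draw $X$ uniformly from $\{0,\dots,N-1\}^n$, run $M$ on $X$, and let $Z=M(X)-WX$.

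Clearly $\mathbb E\|Z\|_2^2\le\mathcal E$. The first lemma says that $Z$ must be large in every direction in which some column of $W$ is large.

**Lemma 1.** *For every $u\in\mathbb R^m$ and every $j$,*
$$u^Tw_j\ \le\ (e^\epsilon-1)\,\mathbb E|u^TZ|+\frac{2\|u\|_2\sqrt{\mathcal E}}{N}.$$

We describe the decomposition for $m=r$. The general case follows by projecting onto the column space of $W$.

**Definition 2 (Induced Decomposition).** Let
$$B=\Big(\mathbb E[ZZ^T]+\tfrac1N I_r\Big)^{1/2},\qquad L=B^{-1}W,$$
where the square root is the symmetric positive definite one.

**Lemma 2.** *If $m=r$, the induced decomposition $W=BL$ satisfies*
$$\|B\|_F^2\le\mathcal E+\frac rN,\qquad\Delta(L)\le\sqrt r\,\Big(e^\epsilon-1+2\sqrt{\mathcal E/N}\Big).$$

### 4.1 Optimality Analysis

Substituting these two bounds into (3) and letting $N$ grow gives the main result.

**Theorem 1.** *For every workload $W$ of rank $r\ge1$, every $\epsilon>0$ and every $\epsilon$-differentially private mechanism $M$,*
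$$\operatorname{err}(M_P)\ \le\ 2r\Big(\frac{e^\epsilon-1}{\epsilon}\Big)^2\operatorname{err}(M).$$
*In particular, $\operatorname{err}(M_P)\le6r\operatorname{err}(M)$ when $\epsilon\le1$.*

Since $C\ge1$, this contains the $\mathcal O(C^2r)$ guarantee of [13], without the condition $r>5$. The constant is uniform over any bounded range of budgets. The competitor may be biased, and its noise may depend on the data.

### 4.2 Large Privacy Budgets

This subsection is not needed for Theorem 1. The statement in [13] names no range for $\epsilon$, so one may ask whether a single constant works as $\epsilon\to\infty$. It does not. Laplace noise is known to be suboptimal for large budgets [5], and the same holds for LRM on every workload.

**Lemma 3.** *For every fixed $W\ne0$, the ratio of $\operatorname{err}(M_P)$ to the optimal error of an $\epsilon$-differentially private mechanism tends to infinity as $\epsilon\to\infty$.*

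A single constant does work under the scale-free form of the definition. Following [9], call a mechanism on $\mathbb R^n$ *$\epsilon$-Lipschitz private* if
$$\Pr(M(D')\in S)\le e^{\epsilon\|D-D'\|_1}\Pr(M(D)\in S)$$
for all $D$, $D'$ and measurable $S$. LRM itself has this property.

**Theorem 2.** *For every $\epsilon>0$ and every $\epsilon$-Lipschitz private mechanism $M$, we have $\operatorname{err}(M_P)\le2r\operatorname{err}(M)$.*

## 5. Conclusion

The error of any private mechanism on a uniformly random database in a large box determines a decomposition of the workload. The bias of the mechanism contributes only a boundary term. As a result, for $\epsilon\le1$, LRM is within a factor $6r$ of every private mechanism. Like the original theorem, this concerns an exact solution of program (2). It would be useful to know whether the solutions found by the iterative algorithm of [13] satisfy a similar bound.

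## Appendix A. Proofs

*Lemma 1:*

**Proof.** Let $b(D)=\mathbb E\,u^T(M(D)-WD)$. By the Cauchy–Schwarz inequality, $|b(D)|\le\|u\|_2\sqrt{\mathcal E}$.

Fix a nonnegative integer vector $D$. Let $f(y)=u^T(y-WD)$, with positive and negative parts $f_+$ and $f_-$. Applying (1) to each part gives
$$\begin{aligned}
u^Tw_j+b(D+e_j)-b(D)&=\mathbb E f(M(D+e_j))-\mathbb E f(M(D))\\
&\le(e^\epsilon-1)\,\mathbb E f_+(M(D))+(1-e^{-\epsilon})\,\mathbb E f_-(M(D))\\
&\le(e^\epsilon-1)\,\mathbb E\,|u^T(M(D)-WD)|.
\end{aligned}$$

Average over $D\in\{0,\dots,N-1\}^n$. The right side becomes $(e^\epsilon-1)\mathbb E|u^TZ|$. Along each line of the box in direction $e_j$, the $N$ terms $b(D+e_j)-b(D)$ sum to a difference of two values of $b$. Their average is therefore at least $-2\|u\|_2\sqrt{\mathcal E}/N$. ∎

*Lemma 2:*

**Proof.** First, $\|B\|_F^2=\operatorname{tr}(B^2)=\mathbb E\|Z\|_2^2+r/N\le\mathcal E+r/N$.

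Next, fix $j$. Choose $s\in\{-1,1\}^r$ with $s^TLe_j=\|Le_j\|_1$, and let $u=B^{-1}s$. Since $B$ is symmetric,
$$u^Tw_j=\|Le_j\|_1\qquad\text{and}\qquad\mathbb E(u^TZ)^2+\frac{\|u\|_2^2}{N}=u^TB^2u=\|s\|_2^2=r.$$
Thus $\mathbb E|u^TZ|\le\sqrt r$ and $\|u\|_2\le\sqrt{rN}$. Lemma 1 now gives
$$\|Le_j\|_1\le(e^\epsilon-1)\sqrt r+2\sqrt{r\mathcal E/N}.\qquad∎$$

*Theorem 1:*

**Proof.** We may assume that $\operatorname{err}(M)$ is finite. Let the columns of $U\in\mathbb R^{m\times r}$ be an orthonormal basis of the column space of $W$. The mechanism $U^TM$ is $\epsilon$-differentially private, and it answers the $r\times n$ workload $U^TW$ with error $\mathcal E\le\operatorname{err}(M)$.

Let $U^TW=BL$ be its induced decomposition. Then $W=(UB)L$ and $\|UB\|_F=\|B\|_F$. By (3) and Lemma 2,
$$\operatorname{err}(M_P)\le\frac{2r}{\epsilon^2}\Big(\mathcal E+\frac rN\Big)\Big(e^\epsilon-1+2\sqrt{\mathcal E/N}\Big)^2$$
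for every $N$. Letting $N\to\infty$ proves the first claim. For $\epsilon\le1$, we have $(e^\epsilon-1)/\epsilon\le e-1$, and $2(e-1)^2<6$. ∎

*Lemma 3:*

**Proof.** Let $M(D)=W(D+\xi)$, where $\xi\in\mathbb R^n$ has density proportional to $\exp(-\epsilon\sqrt{\|z\|_1})$. If $\|z-z'\|_1\le1$, then $\sqrt{\|z\|_1}$ and $\sqrt{\|z'\|_1}$ differ by at most one. Hence $M$ is $\epsilon$-differentially private under each neighbor convention of Section 3.1.

The distribution of $\epsilon^2\xi$ does not depend on $\epsilon$ and has finite second moments. So $\operatorname{err}(M)=c/\epsilon^4$ for a constant $c=c(W)$. Program (2) does not involve $\epsilon$, so $\operatorname{err}(M_P)=c'/\epsilon^2$ with $c'=2\|B^*\|_F^2\Delta(L^*)^2>0$. The ratio is therefore at least $c'\epsilon^2/c$. ∎

*Theorem 2:*

**Proof.** For $t>0$, the mechanism $D\mapsto M(tD)/t$ is $t\epsilon$-differentially private and has error $\operatorname{err}(M)/t^2$. LRM with budget $t\epsilon$ has error $\operatorname{err}(M_P)/t^2$. Theorem 1 at budget $t\epsilon$ therefore gives
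$$\operatorname{err}(M_P)\le2r\Big(\frac{e^{t\epsilon}-1}{t\epsilon}\Big)^2\operatorname{err}(M).$$
Letting $t\to0$ proves the claim. ∎
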